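# The Optimal History Length for Collaborative Filtering in Mixture Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many past selections per user a collaborative filtering system needs in the mixture model of Hofmann and Puzicha. With $M$ items, $k$ clusters, cluster imbalance $\mathcal W$ and cluster independence $\Gamma\le 1/2$, the number needed for a $(1-\varepsilon)$-approximation is

$$\Theta\left(\frac{k^2\,\mathcal W^2\,\min\{k,\log M\}}{\Gamma^2\varepsilon^2}\right),$$

once $M$ exceeds a fixed polynomial in the other parameters. The upper bound is attained in polynomial time, without knowing the clusters, for arbitrary user preferences, and with a number of users nearly linear in $M$. The lower bound holds even when the clusters are known and the number of users is unlimited. The bound of Kleinberg and Sandler for unknown clusters was exponential in $k$ and required a non-degenerate population.

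We also address their question about weaker guarantees. For a $(1/b)$-approximation, the number of selections falls as $b^{-4}$, and over a wide range of $b$ this is optimal up to a factor $O(\log^2 b)$.

**Keywords:** mixture models, collaborative filtering, sample complexity, lower bounds, Lewis weights

## 1. INTRODUCTION

**Collaborative filtering.** A recommendation service may have a great many users, but it usually knows little about any one of them. Attracting more users does not lengthen the history of the person who is waiting for a recommendation. It is therefore natural to ask how long that history must be.

Kumar, Raghavan, Rajagopalan and Tomkins [10] introduced a framework for such questions, in which items fall into disjoint clusters; see also [8]. Kleinberg and Sandler [9] obtained the first guarantees for overlapping clusters, in the mixture model of Hofmann and Puzicha [5]. Their bounds leave an exponential gap between systems that know the clusters and systems that must learn them. We show that the worst-case history length is the same for the two, up to a constant factor, and we find its value.

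**Mixture models.** There are $M\ge2$ items, $N$ users and $k$ clusters. The clusters are distributions over items, and form the columns of an $M\times k$ *weight matrix* $W$. User $u$ has a distribution $p_u$ over clusters, and these form the columns of the *preference matrix* $P$. Her selections are independent draws from her *utility vector* $\mathbf u=Wp_u$, independent of those of other users.

The system recommends one item to each user, and item $i$ is worth $\mathbf u_i$ to user $u$. The best possible total utility is $\mathrm{OPT}=\sum_u\|\mathbf u\|_\infty$. A *semi-omniscient* algorithm sees the selections and $W$. Under the *strong benchmark*, it sees only the selections.

Let $w_+$ and $w_-$ be the largest and smallest of the $k$ column maxima of $W$. Given $\mathcal W\ge1$ and $0<\Gamma\le1$, we call $W$ *admissible* if it meets the two conditions of [9]:

- *Cluster imbalance:* $w_+/w_-\le\mathcal W$.
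- *Cluster independence:* $\|Wx\|_1\ge\Gamma\|x\|_1$ for all $x\in\mathbb R^k$.

Algorithms are given $k$, $\mathcal W$ and $\Gamma$. An algorithm is an *$\alpha$-approximation* if its expected total utility is at least $\alpha\,\mathrm{OPT}$ for every admissible $W$ and every $P$. Throughout, we write

$$\rho=\frac{k\mathcal W}{\Gamma},\qquad d=\min\{k,\ \ln 2M\}.$$

The main theorem of [9] also involves the *user non-degeneracy* $\Gamma_P=\min_{x\neq0}\|x^TP/N\|_1/\|x\|_1$. Given enough users, it provides a $(1-\varepsilon)$-optimal recommendation under the strong benchmark, with failure probability about $\delta$, from

$$O\left(\frac{k^5(2k+1)^{2k-2}\,\mathcal W^2}{\Gamma^{2k}\,\Gamma_P^4\,\varepsilon^2\delta}\right)$$

selections. The semi-omniscient algorithm of [9] uses $k^5\mathcal W^2/(\Gamma^2\varepsilon^2\delta)$ selections. That paper asks whether $\Gamma_P$ is necessary, whether polynomially much data suffices, and how much data a $(1/b)$-approximation requires for $b<k$.

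**Our results.** We prove three things.

- *An algorithm* (Theorem 4.6). Under the strong benchmark there is a polynomial-time $(1-\varepsilon)$-approximation using $O(d\rho^2/\varepsilon^2)$ selections per user and $M\log M\cdot\mathrm{poly}(\rho/\varepsilon)$ users. It assumes nothing about $P$. If $\Gamma_P>0$, a high-probability guarantee also holds for each individual user, and $\Gamma_P$ affects only the number of users.
- *A matching lower bound* (Theorem 3.4(a)). For $k\ge4$, $\Gamma\le1/2$, $\varepsilon\le1/400$ and $M\ge\rho^{12}/\varepsilon^4$, even semi-omniscient algorithms need $\Omega(d\rho^2/\varepsilon^2)$ selections, for every $N$. In particular, the best bound that is independent of $M$ is $\Theta(k^3\mathcal W^2/(\Gamma^2\varepsilon^2))$.
- *Weaker guarantees* (Theorems 4.7 and 3.4(b)). For $b\ge2$, a $(1/b)$-approximation under the strong benchmark is possible with $O(1+k\rho^2/b^4)$ selections and polynomially many users. This is optimal up to $O(\log^2b)$ when $\Gamma\le1/2$, $b\le k/9$, $M$ is large, and $b^2\ln b$ is at most a small constant times $\rho$. For this result we make no claim about running time.

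The closest later work is on topic models. For known $W$, Arora et al. [1] estimate $p_u$ with a thresholded linear inverse, which in our setting gives $O(k^2\rho^2\log k/\varepsilon^2)$ selections. They and Bing et al. [2] also show that likelihood methods have $L_1$ error about $\Gamma^{-1}\sqrt{k/s}$ from $s$ selections, provided the nonzero preferences are not too small. The classical minimum-distance method [15] attains that rate for known $W$ if computation is ignored. For unknown $W$, the results of [2] need an accurate estimate of $W$, which under our assumptions is not identifiable. The lower bounds in [1, 2] concern recovering $p_u$ or its support, and a good recommendation need not recover either.

Li, Rabani, Schulman and Swamy [12] learn a subspace that nearly contains an arbitrary low-dimensional population, with no spectral assumption, using a number of users roughly cubic in $M$. Huang et al. [6] and Jain and Orlitsky [7] learn low-rank probability matrices from linearly many samples. Our algorithm begins with a rescaled spectral step in the spirit of these papers. Its remaining task is to turn an approximate subspace into estimates of *every* item's utility, losing only a constant factor in history length. For this we combine Lewis's change of density [11, 3] with one regularized regression per item.

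## 2. MIXTURE MODELS: OVERVIEW

This section records what we need about each of the three parameters. We write $\kappa=w_+/\Gamma$, and $e_i$ for the $i$-th coordinate vector. The letter $C$ denotes a sufficiently large absolute constant, and $c_0$ a sufficiently small one. An unmarked matrix norm is the spectral norm.

**Cluster imbalance.** Imbalance converts additive errors into relative ones.

**LEMMA 2.1** ([9]). *For every distribution $p$ over clusters,*
$$\max\{\kappa/\rho,\ 1/M\}\le\|Wp\|_\infty\le\kappa .$$

*Proof.* Some cluster has probability at least $1/k$, and its heaviest item has utility at least $w_-/k\ge\kappa/\rho$. Also, $Wp$ is a distribution on $M$ items whose entries are at most $w_+\le\kappa$. ∎

**Cluster independence.** Independence lets us express linear functions of the preferences as expectations of bounded functions of one selection. The next lemma is the duality behind Theorem 3.3 of [9].

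**LEMMA 2.2.** *For each $z\in\mathbb R^k$ there is $f\in\mathbb R^M$ with $W^Tf=z$ and $\|f\|_\infty\le\|z\|_\infty/\Gamma$. In particular, each item $i$ has a vector $f_i^*$ with $\|f_i^*\|_\infty\le\kappa$ and $\langle f_i^*,\mathbf u\rangle=\mathbf u_i$ for all users.*

*Proof.* On the range of $W$ with the $L_1$ norm, the functional $Wx\mapsto\langle z,x\rangle$ is well defined and has norm at most $\|z\|_\infty/\Gamma$. Extend it by the Hahn–Banach theorem. For the last claim, take $z$ to be row $i$ of $W$. ∎

**User non-degeneracy.** We replace $\Gamma_P$ by a quantity attached to each user. Define the correlation matrix and its seminorm by

$$\mathcal P=\frac1N\sum_u\mathbf u\mathbf u^T,\qquad \|z\|_{\mathcal P}=(z^T\mathcal Pz)^{1/2}.$$

The *leverage* of user $u$ is $\ell_u=\mathbf u^T\mathcal P^+\mathbf u$, where $\mathcal P^+$ is the Moore–Penrose inverse. Since $\mathbf u$ lies in the range of $\mathcal P$, the leverage is the smallest number satisfying

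$$|\langle z,\mathbf u\rangle|\le\sqrt{\ell_u}\,\|z\|_{\mathcal P}\quad\text{for all }z. \tag{1}$$

**LEMMA 2.3.** *The average leverage is at most $k$. If $\Gamma_P>0$, every leverage is at most $\Gamma_P^{-2}$.*

*Proof.* The average is $\mathrm{tr}(\mathcal P^+\mathcal P)\le k$. For any $z$, put $x=W^Tz$. Then
$$\|z\|_{\mathcal P}\ge\frac1N\sum_v|\langle x,p_v\rangle|\ge\Gamma_P\|x\|_1\ge\Gamma_P|\langle z,\mathbf u\rangle|. \qquad ∎$$

## 3. SEMI-OMNISCIENT ALGORITHMS

### 3.1 An upper bound for every approximation ratio

The generalized pseudoinverse of [9] has entries bounded by $1/\Gamma$. The same bound can be imposed on the Euclidean norm of each whole column. The proof is an averaging argument familiar from the theory of 2-summing operators [4].

**LEMMA 3.1.** *There is a $k\times M$ matrix $B$ with $BW=I$ whose columns have Euclidean norm at most $1/\Gamma$.*

*Proof.* For each $z\in\{-1,1\}^k$, let $f^z$ be the vector given by Lemma 2.2. With $z$ uniformly random, set $B=\mathbf E[z(f^z)^T]$. Then $BW=\mathbf E[zz^T]=I$. The functions $z\mapsto z_c$ are orthonormal, so Bessel's inequality gives $\sum_cB_{ci}^2\le\mathbf E[(f^z_i)^2]\le\Gamma^{-2}$. ∎

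A *rule* maps a history of $s$ selections to a distribution over items, from which the recommendation is drawn.

**THEOREM 3.2.** *Let $s\ge1$, $\Delta=\rho\sqrt{k/s}$ and $\beta=1+\min\{\Delta,2\sqrt\Delta\}$. For each admissible $W$ there is a rule whose expected utility is at least $\|Wp\|_\infty/\beta$ for every preference vector $p$.*

*Proof.* First suppose that $p$ is drawn from a known, finitely supported prior. We compare the best rule with posterior sampling, in the spirit of [13]. Measure utility in units of $w_+$.

Let $a=a(p)\in[0,1]^k$ be the row of $W/w_+$ belonging to a best item for $p$. Let $X$ be the history, and let a bar denote conditional expectation given $X$. Write $A^*=\mathbf E\langle a,p\rangle$ for the expected optimum. Write $A$ for the expected utility of the rule that recommends a best item for $\bar p$. Since $\bar a$ is a convex combination of rows, and by Lemma 2.1,

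$$A\ge\mathbf E\langle\bar a,\bar p\rangle,\qquad A\ge\frac1{k\mathcal W}. \tag{2}$$

Let $\hat p$ be the average of the columns of $B$ indexed by the $s$ selections. By Lemma 3.1, $\mathbf E[\hat p\mid p]=p$ and $\mathbf E\|\hat p-p\|_2^2\le\sigma^2$, where $\sigma=1/(\Gamma\sqrt s)$. Hence any function $z=z(p)$ with $0\le z\le a$ satisfies

$$\begin{aligned}\mathbf E\langle z,p\rangle&=\mathbf E\langle z,\hat p\rangle=\mathbf E\langle\bar z,\hat p\rangle\\&=\mathbf E\langle\bar z,\bar p\rangle+\mathbf E\langle\bar z,\hat p-p\rangle\le A+\sigma\sqrt{\mathbf E\|\bar z\|_2^2}.\end{aligned}\tag{3}$$

Taking $z=a$ gives $A^*\le A+\sigma\sqrt k$.

For a second bound, split the clusters at the threshold $\theta=\sigma/\sqrt k$. Put

$$z_c=a_c\,\mathbf 1[p_c>\theta],\qquad y_c=a_cp_c\,\mathbf 1[p_c\le\theta].$$

We have $z_c\le\min\{a_c,p_c/\theta\}$ and $y_c\le\min\{\theta a_c,p_c\}$. Therefore $\bar z_c^2\le\bar a_c\bar p_c/\theta$ and $\bar y_c^2\le\theta\bar a_c\bar p_c$. By (2), (3) and Cauchy–Schwarz,

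$$A^*=\mathbf E\langle z,p\rangle+\mathbf E\sum_c\bar y_c\le A+\sigma\sqrt{A/\theta}+\sqrt{k\theta A}=A+2\sqrt{A\sigma\sqrt k}.$$

By (2), $\sigma\sqrt k\le\Delta A$. The two bounds together give $A^*\le\beta A$.

It remains to remove the prior. Fix a finite set of preference vectors, and apply the minimax theorem to the game whose payoff is the expected utility minus $\|Wp\|_\infty/\beta$. This gives one rule that meets the guarantee on the whole set. The rules form a compact set, and each $p$ imposes a closed condition on it. So some rule meets the guarantee for all $p$. ∎

### 3.2 Lower bounds

Our hard instance has two kinds of items. *Prize* items are the ones worth recommending, but their total weight is so small that they are rarely seen. *Filler* items carry nearly all the weight, and so nearly all the information. A user's best prize depends on many small preferences, each hidden by the overlap among the clusters. We then bound the error block by block, as in Assouad's method (see [16]).

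**LEMMA 3.3.** *Let $\Gamma\le1/2$. Let $m\ge1$, $r\ge2$ and $s$ be integers such that $n=mr\le k/2$, $s\ge n$ and $M\ge26k^3\mathcal Ws\,r^{m+1}$. Put*

$$x=\min\left\{\frac r2,\ \frac{\rho\sqrt{n/s}}{192\,r\ln r}\right\}.$$

*There is an admissible $W$ with the following property. For every $N$ and every semi-omniscient algorithm using $s$ selections per user, some $P$ makes the expected total utility at most*

$$\frac{1+3x/(2r)}{1+x}\,\mathrm{OPT}.$$

*Proof.* **The clusters.** Divide clusters $1,\dots,n$ into $m$ blocks of size $r$, and call the other $k-n$ clusters *background* clusters. A *transversal* is a set consisting of one cluster from each block.

Let $\gamma=\min\{3\Gamma,3/4\}$, let $h\in\mathbb R^k$ be the uniform distribution on $\{1,\dots,n\}$, and put

$$H=\gamma I+(1-\gamma)h\mathbf 1^T.$$

The columns of $H$ are distributions, so $|\mathbf 1^Tz|=|\mathbf 1^THz|\le\|Hz\|_1$ for all $z$. Since $\gamma z=Hz-(1-\gamma)h\mathbf 1^Tz$, we obtain

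$$\|Hz\|_1\ge\frac{\gamma}{2-\gamma}\|z\|_1\ge\frac65\,\Gamma\|z\|_1. \tag{4}$$

**The items.** Set
$$J=r^m(k-n),\qquad \zeta=\frac1{12rs},\qquad w=\frac\zeta J,\qquad L=\lceil2k\mathcal W/w\rceil.$$

There is one prize item $(S,c')$ for each transversal $S$ and each background cluster $c'$. It has weight $w$ in each cluster of $S$, weight $w/\mathcal W$ in $c'$, and weight zero elsewhere. The total prize weight $\zeta_c$ in cluster $c$ is at most $wJ=\zeta$.

There is one filler item $(j,l)$ for each $j\le k$ and $l\le L$. Its weight in cluster $c$ is $(1-\zeta_c)H_{jc}/L$. Every column of $W$ now sums to one. We have used $J+kL\le26k^3\mathcal Ws\,r^{m+1}$ items, and any remaining items get weight zero.

Filler weights are at most $w/(2k\mathcal W)$, so $w_+=w$ and $w_-=w/\mathcal W$. The filler rows and (4) give
$$\|Wz\|_1\ge\tfrac65\Gamma(1-\zeta)\|z\|_1\ge\Gamma\|z\|_1.$$
Thus $W$ is admissible.

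**The users.** Let $\theta=2x/(k\mathcal Wm)$, so that $m\theta\le r/k\le1/2$. Each user independently draws a uniform transversal $S$. She puts preference $\theta$ on each cluster of $S$, and spreads the remaining $1-m\theta$ evenly over the background clusters. Her utility for the prize $(S',c')$ is

$$w\,(a+\theta|S\cap S'|),\qquad\text{where }\ a=\frac{1-m\theta}{(k-n)\mathcal W}\in\left[\frac1{2k\mathcal W},\frac2{k\mathcal W}\right].$$

No other item is worth more than $wa$. Her optimum is therefore $w(a+m\theta)$, and we may assume that the algorithm always recommends a prize $(S',c')$. The other users' selections are independent of her transversal and history, so we may treat them as internal randomness of the algorithm.

**One block.** We claim that $S'$ agrees with $S$ in any given block with probability at most $3/(2r)$.

Consider an idealized selection, which is a filler $(j,l)$ with $j$ drawn from $Hp$ and $l$ uniform. A real history and an idealized one can be coupled to agree except with probability $s\zeta=1/(12r)$. We work with idealized histories, in which $l$ carries no information.

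Condition on $S$ outside the block, and let $Q_c$ be the law of $j$ when $S$ contains cluster $c$ of the block. These $r$ laws agree outside the block. Inside it, $Q_c$ gives each index mass $y=(1-\gamma)/n\in[1/(4n),1/n]$, and gives index $c$ an additional $\gamma\theta$. With $t=4\ln r$, the relative size of this addition is

$$\eta=\frac{\gamma\theta}{y}\le12\Gamma n\theta=\frac{24rx}{\rho}\le\frac{\sqrt{n/s}}{2t}.$$

Let $Q$ be the average of the $r$ laws, and write $Q_c/Q=1+\xi_c$. Then

$$|\xi_c|\le\eta,\qquad\mathbf E_Q\,\xi_c=0,\qquad\mathbf E_Q\,\xi_c^2\le(\gamma\theta)^2/y\le\eta^2/n.$$

Since $s\ge n$, we have $t\eta\le1/2$, and so $(1+\xi_c)^t\le e^{t\xi_c}\le1+t\xi_c+t^2\xi_c^2$. The likelihood ratio $Z_c$ of $Q_c^{\otimes s}$ to $Q^{\otimes s}$ thus satisfies

$$\mathbf E_{Q^{\otimes s}}Z_c^t\le\exp(st^2\eta^2/n)\le e^{1/4}.$$

Any guess of the uniformly random $c$ succeeds with probability at most

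$$\frac1r\,\mathbf E_{Q^{\otimes s}}\max_cZ_c\le\frac{(re^{1/4})^{1/t}}r=\frac{e^{1/4+1/(4t)}}r<\frac{1.41}r.$$

Adding the coupling error $1/(12r)$ proves the claim.

**Conclusion.** Each user's expected utility is at most $w(a+\frac3{2r}m\theta)$, against an optimum of $w(a+m\theta)$. The ratio of the two is decreasing in $m\theta/a$, and $m\theta/a\ge x$. Finally, $\mathrm{OPT}$ is the same for every outcome of the random $P$, so some outcome satisfies the stated bound. ∎

**THEOREM 3.4.** *Let $k\ge4$ and $\Gamma\le1/2$. The following hold for semi-omniscient algorithms, for any number of users.*

*(a) If $\varepsilon\le1/400$ and $M\ge\rho^{12}/\varepsilon^4$, a $(1-\varepsilon)$-approximation requires at least $c_0\,d\rho^2/\varepsilon^2$ selections per user.*

*(b) If $2\le b\le k/9$, $b^2\ln b\le c_0\rho$ and $M$ is sufficiently large, a $(1/b)$-approximation requires at least $c_0\,k\rho^2/(b^4\ln^2b)$ selections per user.*

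*Proof.* An algorithm may ignore selections, so in each part it suffices to rule out one value of $s$ of the stated order.

(a) Take $r=2$ and $m=\lfloor\min\{k/4,\frac12\log_2M\}\rfloor$, so that $d/4\le n\le k/2$. Let $s=\lfloor n\rho^2/(2500\varepsilon)^2\rfloor$. Since $\rho\ge8$, we have $s\ge n$. There are enough items, because
$$52k^3\mathcal Ws\,2^m\le(\rho^6/\varepsilon^2)\sqrt M\le M.$$
In Lemma 3.3 we then have $8\varepsilon<x\le1$. The fraction of $\mathrm{OPT}$ obtained is at most $1-x/(4+4x)\le1-x/8<1-\varepsilon$.

(b) Take $r=\lceil4b\rceil\le k/2$ and $m=\lfloor k/(2r)\rfloor$, so that $n\ge k/4$. Let $s=\lfloor n\rho^2/(96r^2\ln r)^2\rfloor$. The hypothesis on $b$ gives $s\ge n$. Now $x=r/2$, and the fraction obtained is at most $(7/4)/(1+r/2)<1/b$. ∎

## 4. STRONG BENCHMARK

We now match Theorem 3.4(a) without access to $W$. For each item we learn a substitute for the vector $f_i^*$ of Lemma 2.2, and we score the item by averaging this vector over a user's history. To avoid a union bound over all $M$ items, we arrange that all scores can be computed from the same $k$ bounded features.

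### 4.1 Algorithm

The features come from Lewis's change of density [11], computed by the iteration of Cohen and Peng [3]. We include the short derivation of the form we use.

**LEMMA 4.1.** *Given a $k$-dimensional subspace $V\subseteq\mathbb R^M$, one can compute in polynomial time a distribution $\nu$ on the items and an $M\times k$ matrix $\Phi$, with rows $\phi_i$, such that*

$$\Phi^T\mathrm{diag}(\nu)\Phi=I,\qquad\mathrm{range}(\mathrm{diag}(\nu)\Phi)=V,\qquad\|\phi_i\|_2^2\le2k\ \text{ for all }i.$$

*Proof.* Let the columns of $A$ be a basis of $V$, and let $a_i$ be its rows. For each zero row, set $\nu_i=0$ and $\phi_i=0$ and discard the row. For positive vectors $\tau$, define

$$T(\tau)_i=\big(a_i^T(A^T\mathrm{diag}(\tau)^{-1}A)^{-1}a_i\big)^{1/2}.$$

This map is monotone and homogeneous of degree $1/2$. It therefore contracts the distance $\max_i|\ln(\tau_i/\tau_i')|$ by a factor of two. Iterating from the all-ones vector, we reach in polynomial time a $\tau$ with $T(\tau)_i^2/\tau_i^2\in[1/\sqrt2,\sqrt2]$ for all $i$.

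Taking a trace gives $\sum_iT(\tau)_i^2/\tau_i=k$, and hence $\|\tau\|_1\le\sqrt2k$. Set

$$\nu=\tau/\|\tau\|_1,\qquad\Phi=\mathrm{diag}(\nu)^{-1}A\,\big(A^T\mathrm{diag}(\nu)^{-1}A\big)^{-1/2}.$$

The first two properties are immediate, and $\|\phi_i\|_2^2=\|\tau\|_1T(\tau)_i^2/\tau_i^2\le2k$. ∎

For $f\in\mathbb R^M$, define $g(f)=\Phi^T\mathrm{diag}(\nu)f$ and $\Pi f=\Phi g(f)$. Bessel's inequality in $L_2(\nu)$ and Lemma 4.1 give

$$\|g(f)\|_2\le\|f\|_\infty,\qquad\|\Pi f\|_\infty\le\sqrt{2k}\,\|f\|_\infty,\qquad f-\Pi f\perp V. \tag{5}$$

Let $\tilde{\mathcal P}$ be the average over users of $(e_ie_j^T+e_je_i^T)/2$, where $i$ and $j$ are the user's second and third selections. Define $\tilde{\mathcal P}'$ in the same way from the fourth and fifth selections. Both matrices have expectation $\mathcal P$.

**ALGORITHM 1.**

*Input:* $k$, a tolerance $\lambda\in(0,1]$, and at least five selections from every user.

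*Output:* A recommendation for each user who has further selections.

*Description:*

1. Let $q_i$ be $1/M$ plus the fraction of users whose first selection is $i$. Put $D=\mathrm{diag}(q)$.
2. Let $U$ be the span of eigenvectors for the $k$ largest eigenvalues of $D^{-1/2}\tilde{\mathcal P}D^{-1/2}$. Apply Lemma 4.1 to $V=D^{1/2}U$.
3. If $\Phi^T\tilde{\mathcal P}'\Phi+\lambda I$ is not positive semidefinite, recommend arbitrarily and stop. Otherwise, for each item $i$, find $f_i\in\mathbb R^M$ that minimizes, to within $\lambda/M^2$,
$$F_i(f)=(\Pi f)^T\tilde{\mathcal P}'(\Pi f)-2(\Pi f)^T\tilde{\mathcal P}'e_i+\lambda\|g(f)\|_2^2+\lambda\|f\|_\infty^2.$$
4. Set $h_i=\Pi f_i$ if $k\le\ln2M$, and $h_i=f_i$ otherwise.
5. For user $u$, let $\tilde{\mathbf u}$ be the empirical distribution of her selections after the fifth. Recommend an item that maximizes $\langle h_i,\tilde{\mathbf u}\rangle$.

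Step 3 consists of $M$ convex quadratic programs. The algorithm therefore runs in polynomial time, with the usual convention that eigendecompositions are computed exactly.

### 4.2 Analysis of the algorithm

We first control the error caused by having finitely many users, and then the error caused by a short history. The following lemma is proved in Appendix A.

**LEMMA 4.2.** *Let $0<\delta\le1/2$ and $N\ge CMk^2\lambda^{-2}\ln(M/\delta)$. With probability at least $1-\delta$, all of the following hold:*

*(i)* $\|D^{-1/2}(\tilde{\mathcal P}-\mathcal P)D^{-1/2}\|\le\lambda/(24k)$;

*(ii)* $\|\Phi^T(\tilde{\mathcal P}'-\mathcal P)\Phi\|\le\lambda$;

*(iii)* $\|\Phi^T(\tilde{\mathcal P}'-\mathcal P)e_i\|_2\le\lambda\kappa$ *for every item $i$.*

In the next three lemmas we fix the first five selections of all users, and assume that (i)–(iii) hold. By (ii), the algorithm passes the test in step 3.

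The subspace $V$ need not be close to the range of $W$. The next lemma shows that what it misses has little effect on the population.

**LEMMA 4.3.** *For every $f$, we have $\|f-\Pi f\|_{\mathcal P}\le\sqrt\lambda\,\|f\|_\infty$.*

*Proof.* Put $t=\lambda/(24k)$, $G=D^{-1/2}\mathcal PD^{-1/2}$ and $\tilde G=D^{-1/2}\tilde{\mathcal P}D^{-1/2}$. The matrix $G$ has rank at most $k$. By (i) and Weyl's inequality, all eigenvalues of $\tilde G$ after the $k$ largest are at most $t$. Using (i) again, $y^TGy\le2t\|y\|_2^2$ for every $y\perp U$.

Let $z=f-\Pi f$. By (5), $D^{1/2}z\perp U$ and $\|z\|_\infty^2\le(1+\sqrt{2k})^2\|f\|_\infty^2\le6k\|f\|_\infty^2$. Since $\sum_iq_i=2$,

$$\|z\|_{\mathcal P}^2\le2t\sum_iq_iz_i^2\le24kt\,\|f\|_\infty^2=\lambda\|f\|_\infty^2.\qquad∎$$

**LEMMA 4.4.** *For every item $i$, we have $\|f_i\|_\infty\le4\kappa$ and $\|h_i-e_i\|_{\mathcal P}\le7\kappa\sqrt\lambda$.*

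*Proof.* Let $E(f)=\|\Pi f-e_i\|_{\mathcal P}^2$, and abbreviate $g=g(f)$. Expanding the square gives

$$F_i(f)+\mathcal P_{ii}=E(f)+g^T\big(\Phi^T(\tilde{\mathcal P}'-\mathcal P)\Phi+\lambda I\big)g-2g^T\Phi^T(\tilde{\mathcal P}'-\mathcal P)e_i+\lambda\|f\|_\infty^2.$$

By (ii) and (5), the second term lies between $0$ and $2\lambda\|f\|_\infty^2$. By (iii) and (5), the third has absolute value at most $2\lambda\kappa\|f\|_\infty$.

The vector $f_i^*$ of Lemma 2.2 has $\|f_i^*-e_i\|_{\mathcal P}=0$, so Lemma 4.3 gives $E(f_i^*)\le\lambda\kappa^2$. Hence $F_i(f_i^*)+\mathcal P_{ii}\le6\lambda\kappa^2$. Since $\kappa\ge1/M$, it follows that $F_i(f_i)+\mathcal P_{ii}\le7\lambda\kappa^2$. Applying the expansion to $f_i$ and completing the square,

$$E(f_i)+\lambda\big(\|f_i\|_\infty-\kappa\big)^2\le8\lambda\kappa^2.$$

Thus $\|f_i\|_\infty\le4\kappa$ and $\|\Pi f_i-e_i\|_{\mathcal P}\le3\kappa\sqrt\lambda$. Lemma 4.3 then gives $\|f_i-e_i\|_{\mathcal P}\le7\kappa\sqrt\lambda$. This covers both choices of $h_i$. ∎

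**LEMMA 4.5.** *Suppose user $u$ has $5+s'$ selections, with $s'\ge1$. Let $\Xi_u=\max_i|\langle h_i,\tilde{\mathbf u}-\mathbf u\rangle|$. Then $\mathbf E\,\Xi_u\le4\kappa\sqrt{2d/s'}$, and with probability at least $1-\delta$,*

$$\Xi_u\le4\kappa\sqrt{2d/s'}\,\Big(1+\sqrt{2\ln(1/\delta)}\Big).$$

*Proof.* Suppose first that $k\le\ln2M$. Then $h_i=\Phi g(f_i)$ with $\|g(f_i)\|_2\le4\kappa$. So $\Xi_u\le4\kappa Y$, where $Y=\|\Phi^T(\tilde{\mathbf u}-\mathbf u)\|_2$. The vector $\Phi^T\tilde{\mathbf u}$ is an average of $s'$ independent vectors of norm at most $\sqrt{2k}$, which gives $\mathbf EY\le\sqrt{2k/s'}$. Changing one selection changes $Y$ by at most $2\sqrt{2k}/s'$. By the bounded differences inequality, $Y\le\mathbf EY+2\sqrt{k\ln(1/\delta)/s'}$ with probability at least $1-\delta$.

Otherwise $d=\ln2M$ and $\|h_i\|_\infty\le4\kappa$. By Hoeffding's lemma, each of the $2M$ variables $\pm\langle h_i,\tilde{\mathbf u}-\mathbf u\rangle$ is sub-Gaussian with variance parameter $16\kappa^2/s'$. Their maximum has mean at most $4\kappa\sqrt{2d/s'}$. It exceeds $4\kappa\sqrt{2(d+\ln(1/\delta))/s'}$ with probability at most $\delta$. ∎

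We can now prove the main theorem.

**THEOREM 4.6.** *Let $W$ be admissible, let $P$ be arbitrary, and let $0<\varepsilon<1$.*

*(a) Suppose that $N\ge CMk^4(\rho/\varepsilon)^4\ln(M/\varepsilon)$ and that every user has at least $5+1152\,d\rho^2/\varepsilon^2$ selections. Then Algorithm 1 with $\lambda=\varepsilon^2/(42^2\rho^2k)$ has expected total utility at least $(1-\varepsilon)\mathrm{OPT}$.*

*(b) Let $\Lambda\ge1$ and $0<\delta\le1/2$. Suppose that $N\ge CMk^2\Lambda^2(\rho/\varepsilon)^4\ln(M/\delta)$ and that every user has at least five selections. Run Algorithm 1 with $\lambda=\varepsilon^2/(42^2\rho^2\Lambda)$. Then each user with $\ell_u\le\Lambda$ and at least $Cd\rho^2\varepsilon^{-2}\ln(1/\delta)$ selections receives a $(1-\varepsilon)$-optimal item with probability at least $1-\delta$.*

*The condition $\ell_u\le\Lambda$ holds for all but at most a $k/\Lambda$ fraction of the users. If $\Gamma_P>0$ and $\Lambda=\Gamma_P^{-2}$, it holds for all of them.*

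*Proof.* Assume (i)–(iii). By (1) and Lemma 4.4, every score $\langle h_i,\tilde{\mathbf u}\rangle$ is within $7\kappa\sqrt{\lambda\ell_u}+\Xi_u$ of $\mathbf u_i$. The recommended item $i_u$ therefore satisfies

$$\|\mathbf u\|_\infty-\mathbf u_{i_u}\le14\kappa\sqrt{\lambda\ell_u}+2\,\Xi_u. \tag{6}$$

(a) By Lemma 2.3, the average of $\sqrt{\ell_u}$ is at most $\sqrt k$. So the first term on the right of (6) averages at most $\varepsilon\kappa/(3\rho)$. By Lemma 4.5, the second has expectation at most $\varepsilon\kappa/(3\rho)$. Lemma 2.1 gives $\mathrm{OPT}\ge N\kappa/\rho$. Hence, given (i)–(iii), the expected utility is at least $(1-2\varepsilon/3)\mathrm{OPT}$. Lemma 4.2 with failure probability $\varepsilon/3$ completes the proof.

(b) Apply Lemmas 4.2 and 4.5, each with failure probability $\delta/2$. Each term on the right of (6) is then at most $\varepsilon\kappa/(3\rho)\le\varepsilon\|\mathbf u\|_\infty/3$.

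The final statements follow from Lemma 2.3 and Markov's inequality. ∎

Theorems 4.6(a) and 3.4(a) together give the bound $\Theta(d\rho^2/\varepsilon^2)$ stated in the abstract.

The dependence of $N$ on $M$ is also optimal up to the logarithm, already for $k=1$. Let one uniformly random item be 100 times as heavy as each of the others. With at most $M/10^4$ selections in total, this item goes unseen with probability at least $0.99$. In that case it is uniformly distributed among at least $M/2$ unseen items. So no algorithm obtains more than a $0.02+2/M$ fraction of $\mathrm{OPT}$ in expectation.

### 4.3 Weaker guarantees

Theorem 3.2 also carries over to the strong benchmark. The utility of a recommendation is the probability that it matches the user's next selection. One extra selection per user therefore lets us compare candidate rules by hold-out validation.

**THEOREM 4.7.** *Let $b\ge2$ and $s=\lceil4096\,k\rho^2/b^4\rceil$. If $N\ge CbkM^2\ln(bMs)$, there is a $(1/b)$-approximation under the strong benchmark that uses $s+1$ selections per user.*

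*Proof.* Put $\beta=3b/4$, $\alpha=1/20$ and $\eta=\alpha/(\beta M(s+2))$. Our choice of $s$ gives $1+2\sqrt\Delta\le1+b/4\le\beta$ in Theorem 3.2.

Partition $[0,1]^{M\times k}$ by a grid of side $\eta/M$, and choose an admissible matrix from every cell that contains one. Let $\mathcal R$ consist of the rules that Theorem 3.2 provides for these matrices. Then $|\mathcal R|\le(1+M/\eta)^{Mk}$.

Let $X_u$ be the first $s$ selections of user $u$, and let $Y_u$ be her last one. For $R\in\mathcal R$, define

$$T_R=\sum_u\langle R(X_u),\mathbf u\rangle,\qquad\tilde T_R=\sum_u\langle R(X_u),e_{Y_u}\rangle.$$

The algorithm chooses a rule $\hat R$ that maximizes the observable quantity $\tilde T_R$, and applies it to every $X_u$. Given the data, its expected utility is $T_{\hat R}$.

Both $T_R$ and $\tilde T_R$ are sums of independent $[0,1]$-valued variables, and they have the same mean $v_R$. Let $v=\max_Rv_R$.

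To bound $v$ from below, let $W'$ be the chosen matrix in the cell of $W$. Then $\|Wp-W'p\|_1\le\eta$ for every $p$. Replacing $W'$ by $W$ changes a user's optimum by at most $\eta$. It changes the law of her $s+1$ selections, and hence the expected utility of any rule, by at most $(s+1)\eta$. Considering the rule for $W'$ and using $\|\mathbf u\|_\infty\ge1/M$, we get

$$v\ge\sum_u\left(\frac{\|\mathbf u\|_\infty}\beta-(s+2)\eta\right)\ge\frac{(1-\alpha)\mathrm{OPT}}\beta\ge\frac N{2\beta M}.$$

By Bernstein's inequality and a union bound, every $T_R$ and $\tilde T_R$ is within $\alpha v$ of its mean, except with probability $4|\mathcal R|e^{-\alpha^2v/3}\le\alpha$. When this holds, $T_{\hat R}\ge(1-3\alpha)v$. The expected utility is thus at least $(1-5\alpha)\mathrm{OPT}/\beta=\mathrm{OPT}/b$. ∎

## 5. NOTES AND OPEN PROBLEMS

For near-optimal recommendations with overlapping clusters, the worst-case history length is now known up to a constant factor, and knowledge of the clusters does not reduce it. The number of users is less well understood. Its dependence on $M$ is nearly optimal, but we have not optimized its dependence on $k$, $\rho$ and $\varepsilon$. Our lower bound uses overlap between clusters, and says nothing about disjoint clusters, where $\Gamma=1$.

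Three questions remain about $(1/b)$-approximations. The first is to close the gap of $\log^2b$ between Theorems 3.4(b) and 4.7. The second concerns histories shorter than $k$, which arise when $b$ exceeds about $\sqrt\rho$; there we have no matching lower bound. The third is computational. Theorem 4.7 searches an exponentially large family of rules, and we do not know whether the rate $b^{-4}$ can be reached in polynomial time.

## 6. REFERENCES

[1] S. Arora, R. Ge, F. Koehler, T. Ma, A. Moitra, "Provable Algorithms for Inference in Topic Models," *Proc. ICML*, 2016.

[2] X. Bing, F. Bunea, S. Strimas-Mackey, M. Wegkamp, "Likelihood Estimation of Sparse Topic Distributions in Topic Models and Its Applications to Wasserstein Document Distance Calculations," *Annals of Statistics*, 2022.

[3] M. B. Cohen, R. Peng, "$\ell_p$ Row Sampling by Lewis Weights," *Proc. ACM STOC*, 2015.

[4] J. Diestel, H. Jarchow, A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.

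[5] T. Hofmann, J. Puzicha, "Latent Class Models for Collaborative Filtering," *Proc. IJCAI*, 1999.

[6] Q. Huang, S. Kakade, W. Kong, G. Valiant, "Recovering Structured Probability Matrices," *Proc. ITCS*, 2018.

[7] A. Jain, A. Orlitsky, "Linear-Sample Learning of Low-Rank Distributions," *Proc. NeurIPS*, 2020.

[8] J. Kleinberg, M. Sandler, "Convergent Algorithms for Collaborative Filtering," *Proc. ACM EC*, 2003.

[9] J. Kleinberg, M. Sandler, "Using Mixture Models for Collaborative Filtering," *Proc. ACM STOC*, 2004. Journal version in *J. Computer and System Sciences*, 2008. Bounds, theorem numbers and open questions are quoted from the conference version.

[10] S. R. Kumar, P. Raghavan, S. Rajagopalan, A. Tomkins, "Recommendation Systems: A Probabilistic Analysis," *Proc. IEEE FOCS*, 1998.

[11] D. R. Lewis, "Finite Dimensional Subspaces of $L_p$," *Studia Mathematica*, 1978.

[12] J. Li, Y. Rabani, L. J. Schulman, C. Swamy, "Learning Arbitrary Statistical Mixtures of Discrete Distributions," *Proc. ACM STOC*, 2015.

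[13] D. Russo, B. Van Roy, "An Information-Theoretic Analysis of Thompson Sampling," *J. Machine Learning Research*, 2016.

[14] J. A. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 2012.

[15] Y. G. Yatracos, "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *Annals of Statistics*, 1985.

[16] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*, Springer, 1997.

## APPENDIX

## A. SAMPLING ERROR: PROOF OF LEMMA 4.2

We use the matrix Bernstein inequality [14, Theorem 1.6] in the following form. Let $Z_1,\dots,Z_N$ be independent $n_1\times n_2$ matrices with $\|Z_u\|\le R$. Suppose that $\frac1N\sum_u\mathbf EZ_uZ_u^T$ and $\frac1N\sum_u\mathbf EZ_u^TZ_u$ both have norm at most $v$. Then

$$\Pr\left[\Big\|\frac1N\sum_u(Z_u-\mathbf EZ_u)\Big\|\ge t\right]\le(n_1+n_2)\exp\left(-\frac{Nt^2}{2v+4Rt/3}\right). \tag{7}$$

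This follows from the version for centered matrices, since centering at most doubles $R$ and does not increase $v$.

**Part (i).** Let $\mu=\frac1N\sum_u\mathbf u$. If $\mu_i\le2/M$, then $\mu_i\le2q_i$ automatically. For any other item, a Chernoff bound shows that $\mu_i\le2q_i$ fails with probability at most $e^{-N/(4M)}$. Condition on first selections for which $\mu_i\le2q_i$ holds for all $i$.

If the second and third selections of user $u$ are $j$ and $j'$, put
$$Y_u=\frac{e_je_{j'}^T}{\sqrt{q_jq_{j'}}},\qquad Z_u=\frac{Y_u+Y_u^T}2.$$
Then $\|Z_u\|\le M$ and $Z_u^2\preceq(Y_uY_u^T+Y_u^TY_u)/2$. Moreover,

$$\mathbf EY_uY_u^T=\mathbf EY_u^TY_u=\Big(\sum_l\frac{\mathbf u_l}{q_l}\Big)\,\mathrm{diag}\Big(\frac{\mathbf u_i}{q_i}\Big)\preceq M\,\mathrm{diag}\Big(\frac{\mathbf u_i}{q_i}\Big).$$

Averaging over users, we may take $v=2M$. With $t=\lambda/(24k)$, inequality (7) bounds the failure probability by $2Me^{-Nt^2/(6M)}$.

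**Part (ii).** Condition on the first three selections of all users, which determine $\Phi$. Now let $j$ and $j'$ be the fourth and fifth selections of user $u$, and take $Z_u=(\phi_j\phi_{j'}^T+\phi_{j'}\phi_j^T)/2$. We may use $R=2k$ and $v=4k^2$. With $t=\lambda$, the failure probability is at most $2ke^{-N\lambda^2/(11k^2)}$.

**Part (iii).** Under the same conditioning, fix an item $i$ and take

$$Z_u=\tfrac12\big(\phi_j\mathbf 1[j'=i]+\phi_{j'}\mathbf 1[j=i]\big).$$

Here $R=\sqrt{2k}$ and $\mathbf E\|Z_u\|_2^2\le2k\mathbf u_i\le2k\kappa$, so we may take $v=2k\kappa$. With $t=\lambda\kappa$, and using $\kappa\ge1/M$, the failure probability is at most

$$(k+1)e^{-N\lambda^2\kappa/(6k)}\le(k+1)e^{-N\lambda^2/(6kM)}.$$

Finally, $k\le M$ because $W$ has independent columns. Summed over the three parts and over all items, the failure probabilities total at most $\delta$ when $N\ge CMk^2\lambda^{-2}\ln(M/\delta)$. ∎
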